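# Exact Rates of Minibatch Reshaped Wirtinger Flow and Block Kaczmarz on Reused Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch incremental reshaped Wirtinger flow (IRWF) and the block Kaczmarz method recover $x\in\mathbb C^n$ from $m$ magnitude measurements by repeatedly drawing $k$ of them. We determine their local convergence rates when one Gaussian data set is reused forever, with $m/n\to\alpha>2$ and $k/n\to\kappa\in(0,\alpha)$. Specifically, we compute the high-dimensional limit of the top Lyapunov exponent at the solution, with the number of iterations sent to infinity first. The formula gives a sharp step size threshold for IRWF, and shows that which method is faster depends on $\alpha$. It also shows that subsampling can be free. Above an explicit block size, about $\sqrt{mn}/2$ for large $\alpha$, block Kaczmarz has exactly the rate per iteration of alternating minimization on all $m$ measurements.

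## 1 Introduction

Phase retrieval asks for $x\in\mathbb C^n$, up to a global phase, given $y=|Ax|$. We take $\|x\|=1$ and let $A\in\mathbb C^{m\times n}$ have rows $a_i^*$ and independent $\mathcal{CN}(0,1/n)$ entries. Zhang, Zhou, Liang and Chi [1] considered two updates based on a block $\Gamma$ of $k$ rows:

$$
\begin{aligned}
\text{minibatch IRWF:}\quad& z^+=z-\mu A_\Gamma^*\big(A_\Gamma z-y_\Gamma\odot \mathrm{Ph}(A_\Gamma z)\big),\\
\text{block Kaczmarz (BK):}\quad& z^+=z-A_\Gamma^\dagger\big(A_\Gamma z-y_\Gamma\odot \mathrm{Ph}(A_\Gamma z)\big).
\end{aligned}
$$

Here $\mathrm{Ph}$ is the entrywise phase. The second update is due to Wei [2], and for $k=m$ it is alternating minimization. In our scaling, the step size recommended in [1] is $\mu=1$. As in Algorithm 3 of [1], we draw blocks independently and uniformly among the $k$-subsets.

It is argued in [1] that the two methods should behave alike, because $A_\Gamma A_\Gamma^*$ is not far from the identity. Experiments there with $k=64$ agree. This raises the following question.

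**Problem 1.** Keep $A$ fixed and iterate forever. What is the rate of each method, as a function of $m/n$ and $k/n$?

The difficulty is reuse. When $k$ is proportional to $n$, a constant fraction of the rows is visited at each step, so the iterate depends strongly on $A$. Moreover, every exceptional block is eventually drawn.

### 1.1 Our Contribution

We answer Problem 1 near the solution for every $\alpha>2$. For $\alpha<2$ there are fewer equations than real unknowns.

- We give the exact rate of BK for every $\kappa\in(0,\alpha)$. We do the same for IRWF whenever its mean step is at most the locally optimal full-batch step (Theorems 1 and 2).
- In this range we find the critical step size of IRWF in closed form (Corollary 1).
- For $k>n$, BK passes through three regimes as $k$ grows: it fails, then converges more slowly than alternating minimization, then converges exactly as fast (Corollary 2). For $m=8n$, the ratio used in Table 1 of [1], the transitions are at $k\approx1.31n$ and $k\approx1.77n$.
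- For $\kappa\le2/5$ and $\mu=1$, BK is faster when $\alpha$ is close to $2$, and IRWF is faster when $\alpha$ is large (Corollary 3).

### 1.2 Connection to Related Work

For $k=1$, linear convergence from a good initialization is proved in [3, 4] for real data and in [5, 6] for complex data. Waldspurger [7] treats $k=m$. These results require $m/n$ to be large and do not identify the rate. For blocks, Wei [2] proved an error bound with a nonvanishing floor. He also observed failure at $k=n$ and attributed it to ill-conditioning. Local analysis of alternating projections by linearization appears in [8]. The sharp predictions of [9] use fresh samples at every step.

The closest analyses with reuse are those of Paquette, Lee, Pedregosa and Paquette [10] and Lee, Cheng, Paquette and Paquette [11], for stochastic gradient methods on least squares. They let $n\to\infty$ over a bounded time horizon and obtain a renewal equation. From it they deduce a transition between rates set by the spectral edge and rates set by sampling noise, as well as saturation in the batch size. Our IRWF formula has their form. We prove that it governs the opposite order of limits, and we treat pseudoinverse steps, which lead to a two-component equation.

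That sketching acts as ridge regularization is known [12, 13], as is the variance inflation of sketched least squares [14]. We need versions that hold for vectors depending arbitrarily on $A$.

### 1.3 Paper Organization and Notations

Section 2 states the rate, Section 3 derives its consequences, and Section 4 concludes. Proofs are in the appendices.

We regard $\mathbb C^n$ as a real space with $\langle u,v\rangle=\mathrm{Re}\,u^*v$, adjoint $\top$ and trace $\mathrm{Tr}$. We write $\mathrm{dist}(z,x)=\min_\phi\|e^{\mathrm i\phi}z-x\|$, $h_\perp=h-xx^*h$, and $\mathrm{spr}$ for the spectral radius. Constants $c,C>0$ do not depend on $n$.

*With high probability* (w.h.p.) means with probability tending to one over $A$. *With overwhelming probability* (w.o.p.) refers to the blocks, given $A$. It means that for every fixed $D$ the failure probability is at most $n^{-D}$ for large $n$, uniformly in the objects quantified over.

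## 2 The Exact Rate

### 2.1 Linearization at the Solution

Neither method changes when rows of $A$ are multiplied by phases. We may therefore assume that $x=e_1$, that the first column of $A$ is $y$, and that the other columns are independent Gaussian vectors. The Jacobian of one step at $x$ is

$$M_\Gamma h=h-T_\Gamma\,\mathrm{Re}(Ah),\qquad T_\Gamma v=\mu A_\Gamma^*v_\Gamma\ \text{ or }\ A_\Gamma^\dagger v_\Gamma .$$

It fixes the phase direction $\mathrm ix$. Let $\Pi$ be the projection onto $\mathcal E=\{h:\mathrm{Im}\,x^*h=0\}$, and put $\hat M_\Gamma=\Pi M_\Gamma|_{\mathcal E}$.

Rotate $z$ so that $x^*z\geq0$. Then $h=z-x$ lies in $\mathcal E$ and has norm $\mathrm{dist}(z,x)$. One step sends it to $f_\Gamma(h)=\hat M_\Gamma h+O(\|h\|^2)$. By the Furstenberg–Kesten theorem [15], the limit

$$\varrho_n(A)=\lim_{t\to\infty}\|\hat M_{\Gamma_t}\cdots\hat M_{\Gamma_1}\|^{2/t}$$

exists almost surely and depends only on $A$.

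### 2.2 The Formula and Main Theorems

Define symmetric operators by

$$\langle h,H_1h\rangle=\|\mathrm{Re}\,Ah\|^2,\qquad \langle h,H_2h\rangle=\|\mathrm{Im}\,Ah\|^2,\qquad S=H_1+H_2=A^*A .$$

As $n\to\infty$, $H_1$ and $H_2$ become freely independent Marchenko–Pastur variables with mean and variance $\alpha/2$ (Lemma 2). Their support is $[\ell_-,\ell_+]$, where $\ell_\pm=(\sqrt{\alpha/2}\pm1)^2$. Let $\varphi$ be the trace of this free pair. Under $\varphi$, expressions in $H_1,H_2$ are always evaluated on the free pair.

Put $p=\kappa/\alpha$ and $\nu=(1-p)/p$.

For **IRWF**, the index $\omega$ below takes only the value $1$, and

$$R=\mu pI,\qquad a_0=2\nu/\alpha,\qquad b_0=0,\qquad Q_1=H_1 .$$

We assume throughout that

$$0<\mu p\le 2/(\alpha+2+\ell_-).\tag{1}$$

This allows $\mu=1$ for every $\kappa\le1$.

For **BK** with $\kappa\ne1$, we have $\omega\in\{1,2\}$. Put $\chi=\min(\kappa,1)$ and

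$$\lambda=\frac{(1-\chi)(\alpha-\chi)}{\chi},\qquad a_0=\frac{2\nu\alpha}{(\alpha-\chi)^2},\qquad b_0=\frac{(\alpha-\kappa)\chi^2}{\alpha(\kappa-\chi^2)},\tag{2}$$

$$R=(S+\lambda)^{-1},\qquad Q_1=(I-H_1R)H_1(I-RH_1),\qquad Q_2=H_1RH_2RH_1 .$$

For **both methods**, set

$$\bar M=I-RH_1,\qquad \Sigma_\omega=a_0R\big(H_\omega+\tfrac12b_0S\big)R,\qquad K=R^{1/2}H_1R^{1/2}.$$

Informally, a step is the mean map $\bar M$ plus sampling noise. The forms $Q_\omega$ measure the real and imaginary parts of the residual that drives the noise, and the $\Sigma_\omega$ are the corresponding covariances.

Let $\theta>0$ be the bottom of the spectrum of $K$ for the free pair. Define

$$F(s)_{\omega\omega'}=\sum_{t\ge0}s^{-t-1}\varphi\big(\Sigma_\omega(\bar M^t)^\top Q_{\omega'}\bar M^t\big),\qquad
\varrho=\inf\{s>(1-\theta)^2:\ \mathrm{spr}\,F(s)<1\}.\tag{3}$$

For BK with $\kappa=1$, set $\varrho=\infty$.

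**Theorem 1.** *Let $m/n\to\alpha>2$ and $k/n\to\kappa\in(0,\alpha)$. For both methods, $\varrho_n(A)\to\varrho$ in probability.*

*Outline of the proof.* We compute the second moment of one step in operator norm, conditionally on $A$. Iterating gives the upper bound.

Second moments cannot give an almost sure lower bound, and one step need not concentrate, since the error may be aligned with a few rows. We therefore condition on whether those rows are drawn. The other rows still inject noise of constant relative size, and the later growth of this noise concentrates. This gives growth at rate nearly $\varrho$ from every reachable direction, w.o.p. An algebraic estimate bounds the loss on the exceptional blocks. Details are in Appendices A–C. ∎

The same number governs the nonlinear iterates $z^{(t)}$. Write $\delta_t=\mathrm{dist}(z^{(t)},x)$.

**Theorem 2.** *Fix $s_-<\varrho$ and, if $\varrho<\infty$, fix $s_+>\varrho$. W.h.p. the following hold.*

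*(a) For every initial point, almost surely on the event that $\delta_t\to0$ and $\delta_t$ never vanishes,*
$$s_-\le\liminf_t\delta_t^{2/t}\le\limsup_t\delta_t^{2/t}\le s_+ .$$

*(b) If $\varrho<1$, the probability that $\delta_t\to0$ tends to one as $\delta_0\to0$.*

*(c) If $\varrho>1$, then for Lebesgue-almost every initial point in $\mathbb C^n$, almost surely $\delta_t\not\to0$.*

*Proof.* See Appendix D. ∎

## 3 Step Size, Block Size and Comparison

The results of this section are proved in Appendix E.

### 3.1 Minibatch IRWF: The Critical Step

For IRWF, (3) involves a single Marchenko–Pastur integral:

$$F(s)=\frac{2\mu^2p(1-p)}{\alpha}\,\varphi\!\left(\frac{H_1^2}{s-(1-\mu pH_1)^2}\right),\qquad\theta=\mu p\ell_- .$$

**Corollary 1.** *Assume (1). If $p>1/(1+\sqrt{\alpha/2})$, then $\varrho<1$. Otherwise $\varrho-1$ has the sign of $\mu-\mu_c$, where*
$$\mu_c=\frac{4(\alpha-\kappa)}{2(\alpha-\kappa)+\alpha\kappa}.$$
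*In particular, $\mu=1$ gives $\varrho<1$ for all $\kappa\le1$.*

### 3.2 Block Kaczmarz: When Subsampling Is Free

Let $1<\kappa<\alpha$ and $u_*=2\sqrt{\alpha-1}/\alpha$. Alternating minimization on all the data has rate $\varrho_{\rm AM}=(1+u_*)^2/4$. For $s\ge\varrho_{\rm AM}$, put

$$\Lambda_j=\int_{-u_*}^{u_*}\frac{\alpha\,u^j\sqrt{u_*^2-u^2}}{2\pi\,(4s-(1+u)^2)}\,du,\qquad
\Psi(s)=\frac{\alpha-\kappa}{(\alpha-1)(\kappa-1)}\Big(\Lambda_0-\frac{a_0\Lambda_1^2}{2+a_0\Lambda_2}\Big).$$

**Corollary 2.** *For BK, $\varrho=\inf\{s>\varrho_{\rm AM}:\Psi(s)<1\}$. The equations $\Psi(1)=1$ and $\Psi(\varrho_{\rm AM})=1$ have unique roots $\kappa_+<\kappa_*$ in $(1,\alpha)$, and:*

| Block size | Rate |
|---|---|
| $1<\kappa<\kappa_+$ | $\varrho>1$ |
| $\kappa_+<\kappa<\kappa_*$ | $\varrho_{\rm AM}<\varrho<1$ |
| $\kappa_*\le\kappa<\alpha$ | $\varrho=\varrho_{\rm AM}$ |

*Moreover, $\kappa_+<4/3$ for every $\alpha$, and $\kappa_*\sim\sqrt\alpha/2$ as $\alpha\to\infty$.*

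In the last regime the sampling noise is still of the same order as the error. It does not affect the rate, because little of it falls on the slowest modes of $\bar M$.

### 3.3 Comparison of the Two Methods

**Corollary 3.** *Let $\mu=1$.*

*(a) For every $\alpha$, $\varrho_{\rm BK}\to\infty$ as $\kappa\to1$.*

*(b) Fix $\kappa\le2/5$. Then $\varrho_{\rm BK}<1$ for every $\alpha>2$. If $\alpha$ is close enough to $2$, then $\varrho_{\rm BK}<\varrho_{\rm IRWF}$. If $\alpha$ is large enough, then $\varrho_{\rm BK}>\varrho_{\rm IRWF}$.*

The limit $\alpha\to\infty$ at fixed $\kappa$ removes reuse and reduces (3) to a one-step calculation for independent blocks. Both the plateau in Corollary 2 and the reversal in Corollary 3 disappear in that limit.

## 4 Conclusion

On fixed Gaussian data, the almost sure rate of both methods is set either by the slowest mode of the mean step or by the feedback of sampling noise. Formula (3) decides which.

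The convergence statement is local, and we do not quantify the radius of the basin. Steps beyond (1), where an outlying eigenvalue of $H_1$ becomes relevant, are not covered. Neither are cyclic sweeps through a fixed partition.

# Appendix

## A Supporting Lemmas

**Lemma 1.** *W.h.p.:*

1. *$cI\preceq S\preceq CI$, and $\|y_\Gamma\|\ge c$ for every block.*
2. *$\|\mathrm{Re}\,A_{\mathcal J}h\|\ge c\|\Pi h\|$ and $\|\mathrm{Im}\,A_{\mathcal J}h\|\ge c\|h_\perp\|$ for all $h$ and all row sets with $|\mathcal J|\ge m-\sqrt n$.*
3. *If $\kappa\neq1$, then $\|A_\Gamma^\dagger\|\le C$ except with probability $e^{-cn}$ over $\Gamma$.*

*Proof.* A Gaussian matrix in our scaling, with aspect ratio away from one, has its singular values in $[c,C]$ except with probability $e^{-cn}$. This gives the bound on $S$ and, by Markov's inequality, item 3. For small $c$, w.h.p. at most $k/2$ of the $y_i$ are below $c/\sqrt n$. This bounds $\|y_\Gamma\|$.

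For real $t$ we have $\mathrm{Re}\,A(tx+h_\perp)=ty+Bh_\perp$, where $B$ is a real Gaussian $m\times(2n-2)$ matrix independent of $y$. Restrict to $\mathcal J$ and project onto $y_{\mathcal J}^\perp$. Since $\alpha>2$, this controls $\|h_\perp\|$, and then $|t|$. Take a union bound over the $e^{o(n)}$ sets $\mathcal J$. Replacing $h$ by $-\mathrm ih$ gives the second inequality. ∎

**Lemma 2.** *Normalized traces of polynomials in $H_1,H_2,R$ converge in probability to their values under $\varphi$. Moreover, w.h.p. $\|H_1^{1/2}\bar M^t\|\le C(1-\theta+o(1))^t$ for all $t$.*

*Proof.* First let the first column also be complex Gaussian. Then $H_1$ is real Wishart, and $H_2=JH_1J^\top$, where $J$ is multiplication by $\mathrm i$.

We use the theorem of Fan, Sun and Wang [16, §4.2]: GOE matrices and strongly convergent deterministic matrices converge jointly, in trace and in norm, to free families. Realize $\mathrm{Re}\,A$, as a real $m\times2n$ matrix, as an off-diagonal block of a GOE matrix. In the limit $H_1$ is free from $J$. Since $J$ has trace zero and $J^2=-I$, $H_1$ is also free from $H_2$. Changing one column does not affect limits of normalized traces.

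For the norm bound, it suffices to show that all eigenvalues of $I-K$, other than the one from $\ker H_1=\mathbb R\,\mathrm ix$, have modulus at most $1-\theta+o(1)$. The $H_\omega$ are unchanged by $A\mapsto OA$ for real orthogonal $O$. So we may replace $y$ by $\beta_0\,\mathrm{Re}\,g$, where $g$ is an independent complex Gaussian column and $\beta_0=\sqrt2+o(1)$.

For IRWF, $H_1|_{\mathcal E}$ is then a Wishart matrix with one population eigenvalue doubled. By the spiked covariance theorem [17], its spectrum lies in $[\ell_--o(1),\alpha+2+o(1)]$. Now use (1).

For BK we have $K\preceq I$. Fix $0<\theta'<\theta$ and consider

$$q_A(h)=(1-\theta')\|\mathrm{Re}\,Ah\|^2-\theta'\|\mathrm{Im}\,Ah\|^2-\theta'\lambda\|h\|^2 .$$

Let $A',A''$ be $A$ with first column $g,\bar g$ respectively. By norm convergence, $q_{A'}$ and $q_{A''}$ are w.h.p. positive definite. For real $t$,

$$q_A(tx/\beta_0+h_\perp)\ge\tfrac12\big[q_{A'}(tx+h_\perp)+q_{A''}(tx+h_\perp)\big].$$

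Hence $H_1-\theta'R^{-1}$ is positive definite on the hyperplane $\mathcal E$. The second smallest eigenvalue of $K$ therefore exceeds $\theta'$. ∎

Define polynomials $X_t$ in $H_1,H_2,R$, with deterministic coefficients, by

$$X_0=H_1,\qquad X_{t+1}=\bar M^\top X_t\bar M+\sum_\omega d_\omega(t)Q_\omega,\qquad d_\omega(t)=\varphi(\Sigma_\omega X_t).\tag{4}$$

**Lemma 3.** *If $\varrho<\infty$, then $\limsup_t(\min_\omega d_\omega(t))^{1/t}=\varrho$. For $s>\varrho$ there is $C_s$ such that, for each fixed $L$, w.h.p. the matrix $X_L$ has norm at most $C_ss^L$.*

*Proof.* Unrolling (4) gives

$$X_L=(\bar M^L)^\top H_1\bar M^L+\sum_{t<L}\sum_\omega d_\omega(t)\,(\bar M^{L-1-t})^\top Q_\omega\bar M^{L-1-t}.\tag{5}$$

Thus $\sum_ts^{-t}d(t)=\sum_jF(s)^je(s)$, where $e_\omega(s)=\sum_ts^{-t}\varphi(\Sigma_\omega(\bar M^t)^\top H_1\bar M^t)$.

For the free pair, $H_1$, $Q_\omega$ and $\Sigma_\omega$ are positive and invertible. So the components of $d(t)$ are comparable. Likewise, all coefficients of $e$ and $F$ are comparable to $\varphi((I-K)^{2t})$, whose $t$-th root tends to $(1-\theta)^2$. By Perron–Frobenius, the series converges for $s>\varrho$ and diverges for $s<\varrho$.

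This proves the first claim and gives $d_\omega(t)\le C_ss^t$ for $s>\varrho$. The second claim follows from (5), Lemma 2 and $Q_\omega\preceq H_1$. ∎

Let $\sigma(\Gamma,\Gamma')$ be the least singular value of $\hat M_\Gamma$ restricted to the range of $\hat M_{\Gamma'}$.

**Lemma 4.** *Almost surely all $\sigma(\Gamma,\Gamma')$ are positive. W.h.p.,*
$$\mathbb E_{\Gamma,\Gamma'}\big[(\log^+\|M_\Gamma\|)^2+(\log^-\sigma(\Gamma,\Gamma'))^2\big]\le n^C .$$

*Proof.* By Markov's inequality, it suffices to bound the expectation over $A$ for each fixed pair of blocks.

The real coordinates of $\sqrt nA$ (one per entry of $y$, two per other entry) are independent and have bounded densities. Let $P\neq0$ be a polynomial of degree $d$ in these coordinates, whose nonzero coefficients have modulus at least $\delta$. Then

$$\|\log^-|P|\|_{L^2}\le Cd+\log^-\delta.\tag{6}$$

Indeed, factor $P$ over $\mathbb C$ in its last variable. Conditionally on the others, each linear factor contributes at most $C$. Then apply induction to the leading coefficient.

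For IRWF, apply (6) to $\det\hat M_\Gamma$. Its coefficients are integer multiples of powers of $\mu/n$, and its constant term is $1$. The least singular value is at least $|\det\hat M_\Gamma|/\|\hat M_\Gamma\|^{2n-2}$.

For BK, the entries of $\hat M_\Gamma$ are integer polynomials divided by the Gram determinant of $\sqrt nA_\Gamma$. Applying (6) to that determinant bounds $\log^+\|M_\Gamma\|$.

Let $N_0$ be the generic rank of $\hat M_\Gamma$. The map $M_\Gamma$ is idempotent if $k\le n$, and self-adjoint for the form $\|A_\Gamma h\|^2$ if $k\ge n$. So $\hat M_\Gamma$ is diagonalizable, and $\hat M_\Gamma^2$ also has generic rank $N_0$.

Specialize the rows in $\Gamma'\setminus\Gamma$ to copies of those in $\Gamma\setminus\Gamma'$. This shows that some $N_0\times N_0$ minor $\Delta$ of $\hat M_\Gamma\hat M_{\Gamma'}$ is a nonzero rational function. Clearing the Gram determinants gives an integer polynomial of degree $O(n^2)$. We conclude by (6) and

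$$\sigma(\Gamma,\Gamma')\ge|\Delta|\,\|\hat M_\Gamma\hat M_{\Gamma'}\|^{1-N_0}\|\hat M_{\Gamma'}\|^{-1}.\qquad∎$$

## B One Step on Fixed Data

In this appendix, rows are selected by independent Bernoulli variables $\xi_i$ with mean $p=k/m$. Put $D=\mathrm{diag}(\xi)$.

For BK, fix $\varepsilon>0$ and regularize:

$$G=(A^*DA+\varepsilon)^{-1},\qquad T=GA^*D,\qquad M^\varepsilon=I-T\,\mathrm{Re}\,A .$$

Constants may depend on $\varepsilon$. Let $\tau$ be the expected normalized trace of $G$, over both $A$ and $\xi$. Set

$$c_*=\frac{p}{1+(1-p)\tau},\qquad\lambda=\varepsilon/c_*,\qquad R=(S+\lambda)^{-1}.$$

By the Marchenko–Pastur law, $\tau$ converges to the positive root of $1/\tau=\varepsilon+\kappa/(1+\tau)$. With this root, put $\chi_\varepsilon=\kappa\tau/(1+\tau)$. Then $\chi_\varepsilon<\min(\kappa,1)$ and $(\kappa-\chi_\varepsilon)(1-\chi_\varepsilon)=\varepsilon\chi_\varepsilon$. Hence $\chi_\varepsilon\to\min(\kappa,1)$ as $\varepsilon\to0$. Also, $\lambda$ converges to its value in (2) at $\chi=\chi_\varepsilon$.

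Throughout this appendix, the objects of Section 2.2 and (4) are formed with $\chi_\varepsilon$, which also makes sense for $\kappa=1$. Afterwards we mark them with a superscript $\varepsilon$. Replacing $n$-dependent scalars by their limits costs $o(1)$ in operator norm.

For IRWF, take $G=\mu I$, $T=GA^*D$ and $c_*=p$, and ignore $\varepsilon$.

Define the noise $N(r)=GA^*(D-c_*)r$. Then

$$Tv=RA^*v+N(r),\qquad r=\begin{cases}v-ARA^*v&\text{(BK)},\\ v&\text{(IRWF)}.\end{cases}\tag{7}$$

For BK, this follows by multiplying by $G^{-1}$ and using $A^*r=\lambda RA^*v$.

Write $r^{(1)}=\mathrm{Re}\,r$ and $r^{(2)}=\mathrm{Im}\,r$. For $v=\mathrm{Re}\,Ah$, (7) becomes

$$M^\varepsilon h=\bar Mh-N(r),\qquad\|r^{(\omega)}\|^2=\langle h,Q_\omega h\rangle.\tag{8}$$

We will condition on $\xi_{\mathcal I}$ for a set with $|\mathcal I|\le n^{1/4}$. Let $\mathcal J$ be its complement and $\mathbb E'$ the conditional expectation. For $r$ supported on $\mathcal J$, put

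$$V_r=\mathbb E'\sum_iN(r_ie_i)N(r_ie_i)^\top .$$

Since $GA^*$ is bounded, $\mathrm{Tr}\,V_r\le C\|r\|^2$ and $\|V_r\|\le C\|r\|_\infty^2$.

We use the moment inequality of [18]. If $Z$ is a function of independent bits and $\partial_jZ$ is its change when bit $j$ is flipped, then for $q\ge2$,

$$\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\Big\|\big(\textstyle\sum_j|\partial_jZ|^2\big)^{1/2}\Big\|_{L^q}.\tag{9}$$

**Lemma 5.** *W.h.p. the following hold uniformly over $\mathcal I$, the values $\xi_{\mathcal I}$, vectors $r$ supported on $\mathcal J$, vectors $u$, and symmetric $X$, with $\|r\|,\|u\|,\|X\|\le C$. All of these may depend on $A$. Write $N=N(r)$.*

*(a) $\|\mathbb E'N\|\le Cn^{-1/3}$ and $\mathbb E'\langle N,XN\rangle=\mathrm{Tr}(XV_r)+O(n^{-1/6})$.*

*(b) If $\|r\|_\infty\le Cn^{-1/8}$ and $X\succeq0$, then w.o.p. $\langle u+N,X(u+N)\rangle\ge\mathrm{Tr}(XV_r)-o(1)$.*

*Proof.* For IRWF, $N$ is a sum of independent centered vectors. So (a) is exact, and (b) follows from the last paragraph below with $\tilde r=r$. We now consider BK.

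*A good event.* Let $G^{(i)}$ be $G$ with $\xi_i=0$, and let $\tau_i=a_i^*G^{(i)}a_i$. Then $Ga_i=G^{(i)}a_i/(1+\xi_i\tau_i)$. Let $\mathcal G$ be the event that

$$|\tau_i-\tau|\le n^{-1/3}\quad\text{and}\quad|a_j^*Ga_i|\le n^{-1/3}\qquad\text{for all }i\ne j.$$

This event is unaffected by row phases, so we may estimate its probability for Gaussian rows. The vector $a_i$ is independent of $(G^{(i)},a_j)$. Gaussian tail bounds for linear and quadratic forms, with bounded differences for the trace, give $\mathbb P(\mathcal G^c)\le e^{-cn^{1/3}}$.

By Markov's inequality, w.h.p. a bound of the same form holds given $A$. It survives conditioning on $O(n^{1/4})$ bits, which costs a factor $e^{O(n^{1/4})}$. The same argument gives, w.h.p.,

$$|a_j^*Ra_i|\le n^{-1/3}\qquad(i\ne j).\tag{10}$$

*(a)* Put $g_i=r_iG^{(i)}a_i$ and

$$\eta_i=\frac{\xi_i-c_*}{1+\xi_i\tau}=c_*\Big(\frac{\xi_i}{p}-1\Big).$$

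The difference $N-\sum_i\eta_ig_i$ equals $GA^*\Delta r$, where $\Delta$ is diagonal with entries $O(|\tau_i-\tau|)$. It is therefore $O(n^{-1/3})$ on $\mathcal G$. The same holds for each summand, with an extra factor $|r_i|$. Since $\eta_i$ is centered and independent of $g_i$, the bound on the mean follows.

It remains to bound the off-diagonal terms of the second moment. For $i\ne j$, averaging over $\xi_i$ and $\xi_j$ gives

$$|\mathbb E'\eta_i\eta_j\langle g_i,Xg_j\rangle|\le C\,\mathbb E'\big[|\langle\partial_jg_i,X\partial_ig_j\rangle|\ \big|\ \xi_i=\xi_j=0\big].$$

At $\xi_i=\xi_j=0$ we have $\partial_jg_i=-r_i(a_j^*Ga_i)Ga_j/(1+\tau_j)$. Let $Y_{ji}$ be the real $2\times2$ blocks of $Y=AGXGA^*$. Removing the conditioning costs a factor $(1-p)^{-2}$. Up to a negligible contribution from $\mathcal G^c$, the off-diagonal sum is thus at most

$$Cn^{-2/3}\,\mathbb E'\sum_{i,j}|r_i||r_j|\|Y_{ji}\|\le Cn^{-2/3}\,\mathbb E'\|Y\|_F\le Cn^{-1/6}.$$

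*(b)* Put $\tilde r=r-AN$, which has bounded norm. By the resolvent identity, flipping $\xi_j$ changes $N$ by a bounded multiple of $\tilde r_jGa_j$.

Fix $l\in\mathcal J$. Condition also on $\xi_l$ and delete the coordinate $r_l$, which changes $N$ by $O(n^{-1/8})$. The argument for (a) shows that $a_l^*N$ then has mean $O(n^{-1/3})$. The sum of its squared increments is $O(n^{-2/3})$ on $\mathcal G$ and $O(1)$ always. By (9) and a union bound, w.o.p. $\|\tilde r_{\mathcal J}\|_\infty\le Cn^{-1/8}$.

For $Z=\langle u+N,X(u+N)\rangle$ we have

$$|\partial_jZ|\le C|\tilde r_j|\,|a_j^*GX(u+N)|+C|\tilde r_j|^2 .$$

Hence $\sum_{j\in\mathcal J}|\partial_jZ|^2\le C\|\tilde r_{\mathcal J}\|_\infty^2$. By (9), w.o.p. $|Z-\mathbb E'Z|\le n^{-1/10}$. Now apply (a). ∎

**Lemma 6.** *Let $X$ be a fixed symmetric real polynomial in $H_1,H_2,R$. W.h.p., uniformly as in Lemma 5 (with $r$ real for IRWF),*
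$$\mathrm{Tr}(XV_r)=\sum_\omega\varphi(\Sigma_\omega X)\,\|r^{(\omega)}\|^2+o(1).$$

*Proof.* On $\mathcal G$, changing $\xi_{\mathcal I}$ changes $Ga_i$, for $i\in\mathcal J$, by at most $C\|A_{\mathcal I}Ga_i\|\le Cn^{1/8-1/3}$. So it suffices to study the unconditioned quadratic forms

$$\psi_i(\zeta)=\mathbb E_\xi\langle N(\zeta e_i),XN(\zeta e_i)\rangle,\qquad\zeta\in\mathbb C.$$

On $\{\|A\|\le C\}$, their three coefficients are $C$-Lipschitz functions of $A$ in Frobenius norm. The matrix $A$ is a $1$-Lipschitz image of a Gaussian matrix. By Lipschitz extension and Gaussian concentration, w.h.p. all these coefficients are within $o(1)$ of their medians.

The medians do not depend on $i$, by exchangeability. The mixed coefficient changes sign under $A\mapsto\bar A$, so it has median zero. Thus there are deterministic numbers $d_1,d_2$ such that

$$\mathrm{Tr}(XV_r)=d_1\|r^{(1)}\|^2+d_2\|r^{(2)}\|^2+o(1).\tag{11}$$

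For IRWF, averaging $\psi_i(1)=\mu^2p(1-p)\langle a_i,Xa_i\rangle$ over $i$ gives $d_1=\varphi(\Sigma_1X)+o(1)$.

For BK, condition on $\xi_i=0$, so that $\mathcal J=\{i\}^c$. Put $w_i=(A_{\mathcal J}^*A_{\mathcal J}+\lambda)^{-1}a_i$. The resolvent identity gives

$$c_*G^{(i)}a_i=w_i-N(A_{\mathcal J}w_i).$$

The Marchenko–Pastur equation $1/g=\lambda+\alpha/(1+g)$ and its derivative in $\lambda$ give

$$g:=\varphi(R)=\frac{\chi_\varepsilon}{\alpha-\chi_\varepsilon},\qquad\beta:=\varphi(SR^2)=\frac{\chi_\varepsilon^2}{\alpha-\chi_\varepsilon^2}.$$

The vector $a_i$ is independent of $A_{\mathcal J}$, and is circular Gaussian up to an $o(1)$ change in its first coordinate. Hence, w.h.p. for all $i$, we have $w_i=(1+g+o(1))Ra_i$. Likewise, the real and imaginary parts of $A_{\mathcal J}w_i$ both have squared norm $\beta/2+o(1)$.

Let $\zeta_1=1$ and $\zeta_2=\mathrm i$. Since $\mathbb E\eta_i^2=c_*^2\nu$, Lemma 5(a) and (11) yield

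$$d_\omega=\nu(1+g)^2\langle\zeta_\omega Ra_i,X\zeta_\omega Ra_i\rangle+\tfrac12\nu\beta(d_1+d_2)+o(1).$$

Average over $i$, using $H_\omega=\sum_i(\zeta_\omega a_i)(\zeta_\omega a_i)^\top$. This gives

$$d_\omega=a_0\,\varphi(XRH_\omega R)+\tfrac12\nu\beta(d_1+d_2)+o(1).$$

We have $\nu\beta<1$ because $\chi_\varepsilon^2<\kappa$, and $\nu\beta/(1-\nu\beta)=b_0$. Solving the system gives $d_\omega=\varphi(\Sigma_\omega X)+o(1)$. ∎

Let $W$ be a product of $L$ independent copies of $M^\varepsilon$, with $L$ fixed. By (8), Lemmas 5(a) and 6, and induction, w.h.p.

$$\|\mathbb E\,W^\top H_1W-X_L^\varepsilon\|=o(1).\tag{12}$$

This also holds for uniform $k$-subsets. To see it, couple a uniform block $D_0$ with a Bernoulli block $D$ by adding or deleting uniformly random indices. Given $D_0$, each index changes with probability $O(n^{-1/2})$. For BK,

$$(T-T_0)v=GA^*(D-D_0)(I-AT_0)v,\tag{13}$$

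and for IRWF the same holds without the factor $I-AT_0$. So $\mathbb E\|(T-T_0)v\|^2\le Cn^{-1/2}\|v\|^2$ for every $v$, which suffices.

## C Proof of Theorem 1: The Lyapunov Exponent

Write $\hat W_L=\hat M_{\Gamma_L}\cdots\hat M_{\Gamma_1}$.

### C.1 Upper Bound

Let $\varrho<s<s'$. Let $\mathcal B$ be the event that one of the $L$ blocks violates item 3 of Lemma 1. For IRWF, let $\mathcal B$ be empty.

Outside $\mathcal B$, each factor satisfies $\|M_\Gamma\|\le C$ and $\|M_\Gamma-M^\varepsilon_\Gamma\|\le C\varepsilon$, with $C$ independent of $\varepsilon$. Also $X_L^\varepsilon\to X_L$ as $\varepsilon\to0$, uniformly on $\{cI\preceq S\preceq CI\}$. Choose $L$ large and then $\varepsilon$ small. By (12) and Lemmas 1 and 3, w.h.p.

$$\mathbb E\big[\|\hat W_Lh\|^2\mathbf 1_{\mathcal B^c}\big]\le\tfrac12s'^L\|h\|^2\qquad\text{for all }h\in\mathcal E.$$

Put $Z=\max(1,\|\hat W_L\|)$ on $\mathcal B$ and $Z=1$ otherwise. Then $\mathbb E\|\hat W_Lh/Z\|^2\le s'^L\|h\|^2$ for large $n$. A product of $j$ independent copies of $\hat W_L/Z$ therefore has expected squared Frobenius norm at most $2n\,s'^{Lj}$. Letting $j\to\infty$ gives

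$$\log\varrho_n(A)\le\log s'+\tfrac2L\,\mathbb E\log Z.$$

The last term is at most $e^{-cn}n^C$, by Cauchy–Schwarz and Lemma 4.

### C.2 Growth from Every Reachable Direction

For BK, $y_\Gamma$ lies in the range of $A_\Gamma$. So every $h$ in the range of $\hat M_\Gamma$ satisfies $y_\Gamma^\top\mathrm{Re}\,A_\Gamma h=0$. By Lemma 1, this forces $\|h_\perp\|\ge2c_0\|h\|$ for a constant $c_0>0$.

For BK, call $h\in\mathcal E$ *admissible* if $\|h_\perp\|\ge c_0\|h\|$. For IRWF, call every $h\in\mathcal E$ admissible.

**Proposition 1.** *For $0<s<\varrho$ there is $L$ such that, w.h.p., every admissible $h$ satisfies $\|\hat W_Lh\|^2\ge s^L\|h\|^2$ w.o.p.*

*Proof.* Let $\|h\|=1$ and $v=\mathrm{Re}\,Ah$. We start in the model of Appendix B.

*Step 1: conditioning on the heavy rows.* Let $r^0$ be the residual in (7), so that $\|r^0\|\le\|v\|$. Put $\mathcal I=\{i:|r_i^0|>n^{-1/8}\|v\|\}$. Then $|\mathcal I|\le n^{1/4}$. Condition on the bits $\xi_{\mathcal I}$ of the first block.

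Let $\bar D$ be diagonal, equal to $\xi_i$ on $\mathcal I$ and to $c_*$ on $\mathcal J$. For BK, put

$$w=(A^*\bar DA+\varepsilon)^{-1}A^*\bar Dv,\qquad r=v-Aw.$$

For IRWF, put $w=\mu A^*\bar Dv$ and $r=v$. As in (7), $Tv=w+N(r_{\mathcal J})$. We claim that

$$\|r_{\mathcal J}\|_\infty\le Cn^{-1/8},\qquad\|r_{\mathcal J}\|^2\ge c_1,\tag{14}$$

where $c_1>0$ does not depend on $\varepsilon$.

For IRWF this follows from the definition of $\mathcal I$ and Lemma 1. For BK we have $r-r^0=-c_*^{-1}ARA^*(\bar D-c_*)r$. By (10), the coordinates of this vector in $\mathcal J$ are $O(n^{1/8-1/3})$, which gives the first bound. For the second, Lemma 1 gives

$$\|r_{\mathcal J}\|^2=\|\mathrm{Re}\,A_{\mathcal J}(h-w)\|^2+\|\mathrm{Im}\,A_{\mathcal J}w\|^2\ge c\big(\|(h-w)_\perp\|^2+\|w_\perp\|^2\big)\ge\tfrac12cc_0^2 .$$

*Step 2: propagating the noise.* Let $W$ be the product of the next $L-1$ factors, and let $V=V_{r_{\mathcal J}}$. Apply Lemma 5(b) given $W$, with $u=w-h$. It shows that w.o.p.

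$$\|\mathrm{Re}\,AWM^\varepsilon h\|^2\ge Z-o(1),\qquad Z=\mathrm{Tr}(W^\top H_1WV).$$

By (13), flipping bit $j$ in a given factor changes $W$ by a bounded real multiple of $UP_jU'$. Here $P_j$ is the projection onto the $j$-th complex coordinate, and $U,U'$ are bounded and do not depend on $j$. Therefore

$$|\partial_jZ|\le C|\mathrm{Tr}(P_jU'VW^\top H_1U)|+C\,\mathrm{Tr}(P_jU'VU'^\top).$$

The squares of these increments sum to at most $C\|V\|_F^2\le Cn^{-1/4}$. By (9), w.o.p. $Z=\mathbb EZ+o(1)$.

By (12), $\mathbb EZ=\mathrm{Tr}(X_{L-1}^\varepsilon V)+o(1)$. Lemma 6 and (14) now give, w.o.p.,

$$\|\mathrm{Re}\,AWM^\varepsilon h\|^2\ge c_1\min_\omega d_\omega^\varepsilon(L-1)-o(1).\tag{15}$$

*Step 3: returning to the algorithm.* Bound (15) is uniform in $\xi_{\mathcal I}$, so it holds unconditionally. All $L$ Bernoulli blocks have size $k$ with probability at least $cn^{-L/2}$. Hence (15) also holds w.o.p. for uniform blocks.

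Suppose $\varrho<\infty$. By Lemma 3, we can choose $L$ so that $\min_\omega d_\omega(L-1)/s^L$ exceeds any given constant. Then take $\varepsilon$ small and remove the regularization as in Section C.1. Since $\|\mathrm{Re}\,Au\|\le\|A\|\|\Pi u\|$, the proposition follows.

*Step 4: BK with $\kappa=1$.* Apply Lemmas 5(b) and 6 with $X=I$ and $u=w$, and condition on the block size as above. Then w.o.p.

$$\|A_\Gamma^\dagger v_\Gamma\|^2\ge\|Tv\|^2\ge c_1\min_\omega\varphi(\Sigma_\omega^\varepsilon)-o(1).$$

The minimum tends to infinity as $\varepsilon\to0$, because $b_0^\varepsilon$ does.

The vector $w'=A_\Gamma^\dagger v_\Gamma$ satisfies $\|A_\Gamma w'\|\le\|v\|$. Hence $|x^*w'|\le C(1+\|w'_\perp\|)$, with $C$ independent of $\varepsilon$. So $\|\hat M_\Gamma h\|\ge\|w'_\perp\|-1$ exceeds any given constant, and we can take $L=1$. ∎

### C.3 Lower Bound

Choose $h_1\neq0$ in the range of $\hat M_{\Gamma_1}$, and put $h_t=\hat M_{\Gamma_t}h_{t-1}$. Every $h_t$ is admissible, and

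$$\|h_t\|\ge\sigma(\Gamma_t,\Gamma_{t-1})\|h_{t-1}\|>0.$$

Divide time into epochs of length $L$. Call an epoch *bad* if the inequality of Proposition 1 fails for its initial vector. Given the past, this has probability at most $n^{-D}$. By the martingale law of large numbers, the bad epochs almost surely have upper density at most $n^{-D}$.

During a bad epoch, $\log\|h_t\|$ drops by at most the sum of $\log^-\sigma(\Gamma_t,\Gamma_{t-1})$ over that epoch. Cauchy–Schwarz, the ergodic theorem and Lemma 4 give

$$\liminf_t\tfrac1t\log\|h_t\|^2\ge\log s-n^{-D}|\log s|-2n^{(C-D)/2}.$$

Take $D>C$. Since $s<\varrho$ was arbitrary, Theorem 1 follows. ∎

## D Proof of Theorem 2: The Nonlinear Iterates

Here $A$ is fixed and there are finitely many blocks. Constants and radii may depend on $A$.

**Upper bound and (b).** W.h.p. $\varrho_n(A)<s_+$. Choose $L'$ and $\eta>0$ with $\mathbb E\log(\|\hat W_{L'}\|+\eta)<\frac{L'}2\log s_+$. In a small ball, $L'$ steps multiply the error by at most $\|\hat W_{L'}\|+\eta$. The law of large numbers gives the upper bound in (a).

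If $\varrho<1$, we may take $s_+<1$. The logarithms of these factors then form a random walk with negative drift, whose maximum is almost surely finite. This gives (b).

**Lower bound.** Call $h$ *$\Gamma$-aligned* if it is within $\eta\|h\|$ of the range of $\hat M_\Gamma$. Take $\eta$ small and then $h$ small. If $h$ is $\Gamma'$-aligned, then it is admissible. Moreover, $f_\Gamma(h)$ is $\Gamma$-aligned and has norm at least $\frac12\sigma(\Gamma,\Gamma')\|h\|$.

So alignment persists near the solution. Once it holds, Section C.3 applies along a convergent trajectory: the $L$-step map differs from $\hat W_L$ by $O(\|h\|^2)$, and the factors $\frac12$ enter only in bad epochs. It remains to see that alignment is reached.

- For IRWF, $\hat M_\Gamma$ is invertible, so alignment always holds.
- For BK with $k<n$, each step enforces $|A_\Gamma z^+|=y_\Gamma$. Hence $\mathrm{Re}\,A_\Gamma h^+=O(\|h^+\|^2)$. This is alignment, because the range of $\hat M_\Gamma$ is the kernel of $\mathrm{Re}\,A_\Gamma$ in $\mathcal E$.
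- For BK with $k\ge n$, the update is invariant under positive scaling of $z$. Thus $f_\Gamma(h)=f_\Gamma(\tilde h)$, where $\tilde h=h_\perp/(1+x^*h)$. This vector is admissible, and it is nonzero if $\delta_t$ never vanishes. By Proposition 1 and compactness, some block satisfies $\|\hat M_\Gamma\tilde h\|\ge c\|\tilde h\|$, and that block produces alignment. It is drawn with probability $\binom mk^{-1}$ at each step, so almost surely this eventually happens.

This proves (a).

**Part (c).** By (a) with $s_->1$, convergence requires landing exactly on the circle of solutions. We show that only a null set of initial points allows this. We use the fact that an analytic map on a connected manifold, if it is a submersion somewhere, pulls null sets back to null sets.

For IRWF, each update is analytic off finitely many complex hyperplanes and has an invertible Jacobian at $x$. This suffices.

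For BK, Corollary 2 lets us assume $k\le2n-1$. After a step with block $\Gamma$, the iterate has the form

$$z=w+A_\Gamma^\dagger(y_\Gamma\odot\zeta),\qquad(\zeta,w)\in\mathcal V_\Gamma:=\mathbb T^k\times\ker A_\Gamma,$$

where $\mathbb T$ is the unit circle. The solutions form a null subset of $\mathcal V_\Gamma$. The first step, as a map into $\mathcal V_\Gamma$, is analytic off complex hyperplanes. It is a submersion at $x$, because $\mathrm{Im}\,A_\Gamma$ is almost surely onto $\mathbb R^k$.

A later step $\mathcal V_{\Gamma'}\to\mathcal V_\Gamma$ is analytic off the zeros of the functions $a_i^*z=a_i^*w+\sum_jc_j\zeta_j$, for $i\in\Gamma$. Almost surely, each such function is of one of three kinds:

- It is nowhere zero, if $i\in\Gamma'$ and $k\le n$.
- It is nonconstant in $w$, if $i\notin\Gamma'$ and $k<n$.
- Otherwise all $c_j\ne0$, and it is a submersion off the finitely many circles where the $c_j\zeta_j$ are collinear.

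So the zero sets have codimension at least two, and their complement is connected.

Finally, consider the Jacobian of this step at the solution. When $A_{\Gamma'}=A_\Gamma$, it is the identity in $w$, and is similar to $\mathrm{Re}(A_\Gamma A_\Gamma^\dagger)$ in the angles. That matrix is positive definite, since no real $v\ne0$ satisfies $A_\Gamma^*v=0$. By analyticity in $A$, the Jacobian is almost surely invertible for every pair of blocks. There are countably many finite block sequences, so (c) follows. ∎

## E Proofs of the Corollaries

All operators here are evaluated on the free pair. Put $r_0=\alpha/2$.

### E.1 Proof of Corollary 1

Let $z=2/(\mu p)>\ell_+$ and $g=\varphi((z-H_1)^{-1})$. Then $z=1/g+r_0/(1-g)$. As $z$ increases from $\ell_+$, $g$ decreases from $1/(1+\sqrt{r_0})$ to $0$. Therefore

$$F(1)=\frac{1-p}{p\,r_0}(zg-1)=\frac{(1-p)g}{p(1-g)}.$$

Since $(1-\theta)^2<1$ and $F$ is strictly decreasing, $\varrho-1$ has the sign of $F(1)-1$. This is the sign of $g-p$. If $p>1/(1+\sqrt{r_0})$, it is negative. Otherwise $g=p$ corresponds to $z=1/p+r_0/(1-p)$, that is, to $\mu=\mu_c$. Finally, $\mu_c>1$ when $\kappa\le1$. ∎

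### E.2 Proof of Corollary 2

For BK with any $\kappa\ne1$, put $K_\omega=R^{1/2}H_\omega R^{1/2}$, so that $K_1=K$. The $t$-th coefficient in (3) equals $\varphi(\tilde\Sigma_\omega(I-K)^t\tilde Q_{\omega'}(I-K)^t)$, where

$$\tilde\Sigma_\omega=a_0\big(K_\omega+\tfrac12b_0(K_1+K_2)\big),\qquad\tilde Q_1=K(I-K)^2,\qquad\tilde Q_2=KK_2K.\tag{16}$$

Both $\tilde\Sigma_\omega$ have trace $\gamma:=a_0(1+b_0)\chi/2$.

Let $\kappa>1$. Then $K_2=I-K$ and $\gamma=(\alpha-\kappa)/((\alpha-1)(\kappa-1))$. By Wachter's law [19], $u=I-2K$ has density $\alpha\sqrt{u_*^2-u^2}/(2\pi(1-u^2))$ on $[-u_*,u_*]$. Thus $(1-\theta)^2=\varrho_{\rm AM}$. By Lemma 2, this is the limiting rate for $k=m$, where $M_\Gamma=\bar M$.

Taking sums and differences of the two components shows that $F(s)$ is similar to

$$\begin{pmatrix}\gamma\Lambda_0&-\gamma\Lambda_1\\ \frac{a_0}2\Lambda_1&-\frac{a_0}2\Lambda_2\end{pmatrix}.$$

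Its determinant is nonpositive by Cauchy–Schwarz, so the eigenvalue other than the Perron root is nonpositive. Hence $1-\mathrm{spr}\,F(s)$ has the sign of

$$\det(I-F(s))=(1+a_0\Lambda_2/2)(1-\Psi(s)).$$

The entries of $F$ are finite at $s=\varrho_{\rm AM}$, because the density vanishes like a square root. They are strictly decreasing in $s$. By (2) and (16), they also decrease strictly from $\infty$ to $0$ as $\kappa$ goes from $1$ to $\alpha$. This gives the two roots and the three regimes.

At $s=1$, concavity gives $\Lambda_0=\varphi((1+u)/(3+u))\le1/3$. Since $\gamma<1/(\kappa-1)$, we get $\kappa_+<4/3$.

At $s=\varrho_{\rm AM}$, the denominator in $\Lambda_j$ contains $(u_*-u)(2+u_*+u)$. As $\alpha\to\infty$, this gives $\Lambda_0\sim\alpha u_*/4\sim\sqrt\alpha/2$. Also $|\Lambda_1|\le u_*\Lambda_0=O(1)$ and $a_0\le4$. So $\Psi=1$ forces $\gamma\sim2/\sqrt\alpha$, that is, $\kappa_*\sim\sqrt\alpha/2$. ∎

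### E.3 Proof of Corollary 3

The term $t=0$ of (3) gives $\varrho\ge\varphi(\Sigma_1Q_1)\ge c\,b_0$ for $\kappa$ near $1$. This proves (a).

*Stability.* Let $\kappa\le2/5$. Since $K_2\preceq I-K$, (16) gives

$$\sum_t(I-K)^t(\tilde Q_1+\tilde Q_2)(I-K)^t\preceq(I-K)(2I-K)^{-1}\preceq\tfrac12I.$$

So the row sums of $F(1)$ are at most

$$\frac\gamma2=\frac{\alpha-\kappa^2}{2(\alpha-\kappa)(1-\kappa)}\le\frac{2-\kappa^2}{2(2-\kappa)(1-\kappa)}<0.96.\tag{17}$$

Hence $\varrho_{\rm BK}<1$.

*Large $\alpha$.* Here $H_\omega/\alpha\to\frac12I$ in norm, so all operators in (3) become scalars after rescaling. This yields

$$\varrho_{\rm IRWF}\to1-\frac\kappa2+\frac{\kappa^2}4,\qquad\varrho_{\rm BK}\to1-\frac\kappa2+\frac{\kappa^2}{4(1-\kappa)}.$$

*Small $\alpha$.* Let $\alpha\downarrow2$, so that $\ell_-\to0$, and fix a small $\delta>0$. For $0<t<1$, the edge formula for Marchenko–Pastur laws [20] gives

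$$\min\mathrm{spec}\big((1-t)H_1-tH_2\big)=\max_{0<f<1/t}\Big[-\frac1f+\frac{r_0(1-t)}{1+(1-t)f}-\frac{r_0t}{1-tf}\Big].$$

Take $t=(1-\delta)\ell_-/(1+\lambda)$ and $f=1/((1-t)\sqrt{\ell_-})$. The bracket equals $(1-t)\ell_--(1+o(1))t$, which exceeds $t\lambda$. Hence, for BK,

$$(1-\delta)\frac{\ell_-}{1+\lambda}<\theta\le\frac{\ell_-}\lambda .\tag{18}$$

Put $s=e^{-2(1-\delta)\theta}$. Then $s\to1$ and $(I-K)^2/s\preceq e^{-2\delta K}$. Since $\tilde Q_\omega\preceq K$, the terms of $F(s)$ with index at least $L$ sum to at most

$$C_\delta\,\varphi(e^{-2\delta LK})\le C_\delta\,\varphi(e^{-c\delta LH_1}).$$

This tends to zero as $L\to\infty$, uniformly for $\alpha$ near $2$. Thus $F(s)-F(1)\to0$, and (17) gives $\varrho_{\rm BK}\le s$.

On the other hand, $\varrho_{\rm IRWF}\ge(1-p\ell_-)^2$. As $\alpha\downarrow2$,

$$\frac1{1+\lambda}\to\frac{\kappa}{2-2\kappa+\kappa^2}>\frac\kappa2=\lim p .$$

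For $\delta$ small, (18) therefore gives $\varrho_{\rm BK}<\varrho_{\rm IRWF}$. ∎
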